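\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\sig}{{\boldsymbol{\sigma}}}
\newcommand{\brho}{{\boldsymbol{\rho}}}
\newcommand{\bpi}{{\boldsymbol{\pi}}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\lamb}{\boldsymbol{\lambda}}
\newcommand{\Lamb}{\boldsymbol{\Lambda}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Queue-based CSMA with Collisions via Cut Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Queue-based carrier sense multiple access (CSMA) was first analyzed under
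perfect carrier sensing \cite{RSS09,SS}, where fixed weights lead to a
reversible Markov chain on schedules. Collisions destroy reversibility. The
main result of Shah and Shin \cite{SS10} is that two properties survive, for
every interference graph on $n$ nodes and all weights $W_i\ge1$: the
stationary schedule has expected log-weight within $O(n2^n)$ of the maximum,
and the chain mixes at an explicit rate. Their proof, like the later
treatment in \cite{SST}, rests on the Markov chain tree theorem, the Gibbs
variational principle and Cheeger's inequality.

This note proves each property in one paragraph, with none of these tools.
For the first, we sort the states and balance the flow across a cut. For the
second, we keep one term of a variance. This also improves the bound on the
mixing rate from $2^{-4n(2^n+2)-2}W_{\max}^{-4n}$ to
$2^{-4n-1}W_{\max}^{-n}$.

The cut argument tolerates weights that change with time. As a by-product we
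obtain the throughput optimality of the slotted algorithm, announced in
\cite{SS10}, for independent Bernoulli arrivals and increasing, unbounded
weight functions that vanish at zero and have uniformly sub-logarithmic
increments. This holds even if the nodes do not know the maximum queue size.
\end{abstract}

\section{Setup}\label{sec:model}

The model is that of \cite{SS10}. There are $n$ queues, placed at the
vertices of an interference graph $G=(V,E)$ with $V=\{1,\dots,n\}$. Write
$\cI(G)$ for the collection of independent sets of $G$, and put
$N=|\cI(G)|\le2^n$. A set $\sig\subset V$ is identified with its indicator
vector $[\sigma_i]$. Logarithms are natural.

Queue $i$ holds $Q_i(\tau)$ packets when slot $\tau\in\{0,1,\dots\}$ opens.
The nodes that transmit successfully during the slot form the
\emph{schedule} $\sig(\tau)\in\cI(G)$. After service, $a_i(\tau)\in\{0,1\}$
new packets join queue $i$, so that
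\[
Q_i(\tau+1)=Q_i(\tau)-\sigma_i(\tau)\mathbf{I}_{\{Q_i(\tau)>0\}}+a_i(\tau).
\]
The $a_i(\tau)$ are Bernoulli with mean $\lambda_i$. They are independent of
each other and of the coins tossed by the nodes.

\subsection{Scheduling constraints}

In every slot each node chooses on its own whether to attempt a
transmission. An attempt succeeds exactly when no neighbor attempts in the
same slot. Feedback comes once the slot is over: a node that attempted
learns whether it succeeded, and a silent node learns whether some neighbor
succeeded.

\subsection{Capacity region}

The capacity region $\Lamb$ is the convex hull of $\cI(G)$ in $\R^n$. Let
$\Lamb^o$ be the set of $\lamb$ that lie in $(1-\eta)\Lamb$ for some
$\eta\in(0,1)$. It contains the interior of $\Lamb$.

\begin{definition}[throughput optimal]
An algorithm under which $X(\tau)=(\bQ(\tau),\sig(\tau-1))$ is a Markov
chain is \emph{throughput optimal} if $X$ is positive recurrent for every
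$\lamb\in\Lamb^o$. By this we mean that, from every initial state, the first
time $\tau\ge1$ with $X(\tau)=(\bzero,\emptyset)$ has finite mean.
\end{definition}

\section{The algorithm}\label{sec:algo}

The algorithm of \cite{SS10} gives node $i$ a weight $W_i(\tau)\ge1$. In
slot $\tau$ the nodes act independently, as follows.\footnote{In
\cite{SS10} a node skips its update with probability $1/2$. We read this, in
line with Section 3.2 there, as keeping the status $\sigma_i(\tau-1)$, and
have absorbed it into the three rules. A node with an empty queue sends a
dummy packet when it attempts.}
\begin{itemize}
\item[1.] A node of $\sig(\tau-1)$ falls silent with probability
$1/(2W_i(\tau))$, and otherwise attempts again.
\item[2.] A node with a neighbor in $\sig(\tau-1)$ is silent.
\item[3.] Every other node is called \emph{free}, and attempts with
probability $1/2$.
\end{itemize}
With $Q_{\max}=\max_iQ_i$, the weights chosen in \cite{SS10} are
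\begin{equation}\label{eq:global}
W_i(\tau)=\exp\Bigl(\max\Bigl\{f(Q_i(\tau)),\sqrt{f(Q_{\max}(\tau))}\Bigr\}\Bigr)
\end{equation}
for a slowly growing function $f$. We shall also consider the local weights
\begin{equation}\label{eq:local}
W_i(\tau)=\exp\bigl(f(Q_i(\tau))\bigr).
\end{equation}
The choice of weights plays no role before Section \ref{ssec:opt}, where the
conditions on $f$ are given.

\section{Properties of the algorithm}

When the weights are frozen, the schedule is a Markov chain on $\cI(G)$,
in general not reversible. The main result of \cite{SS10} consists of two
estimates for a class of such chains: Lemma 1 there, on the stationary
distribution, and Lemma 3 there, on the mixing rate. Section \ref{ssec:MC}
proves both and can be read on its own. Section \ref{ssec:rel} checks that
they apply to the algorithm. Section \ref{ssec:opt} is a supplement on
throughput optimality, whose proof \cite{SS10} leaves to a longer version.

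\subsection{The Markov chain \& its mixing time}\label{ssec:MC}

Fix weights $W_1,\dots,W_n\ge1$, let $W_{\max}=\max_iW_i$, and put
\[
w(\sig)=\prod_{i\in\sig}W_i,\qquad
w_*=\max_{\sig\in\cI(G)}w(\sig)\le W_{\max}^n .
\]
The chains studied in \cite{SS10} can move from $\sig$ to $\brho$ exactly
when $\sig\cup\brho\in\cI(G)$, and do so with probability
\begin{equation}\label{eq:class}
P_{\sig\brho}=\frac{1}{Z_\sig}\cdot
\frac{p(\brho\setminus\sig)}{w(\sig\setminus\brho)},
\qquad 2^{-n}\le p(\cdot)\le1 .
\end{equation}
Here $Z_\sig$ normalizes the row, and the function $p$ may depend on $\sig$.
Define the \emph{symmetric} function
\[
c(\sig,\brho)=
\begin{cases}
w(\sig\cap\brho)&\text{if }\sig\cup\brho\in\cI(G),\\
0&\text{otherwise.}
\end{cases}
\]
The sum $Z_\sig$ has at most $2^n$ terms, each at most $1$, and the move to
$\sig\cup\brho$ contributes the term $p(\brho\setminus\sig)$. Hence
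$4^{-n}\le p(\brho\setminus\sig)/Z_\sig\le1$. So every chain of the form
\eqref{eq:class} satisfies
\begin{equation}\label{eq:key}
\eps\,c(\sig,\brho)\;\le\;w(\sig)P_{\sig\brho}\;\le\;c(\sig,\brho)
\qquad\text{for all }\sig,\brho\in\cI(G),
\end{equation}
with $\eps=4^{-n}$.

We use nothing else about the chain. From now on, $P$ is any transition
matrix on $\cI(G)$ that satisfies \eqref{eq:key} for some $\eps\in(0,1/2]$.
Since $c(\sig,\emptyset)=1$ for all $\sig$, it is irreducible. Let $\bpi$ be
its stationary distribution.

\begin{lemma}\label{lem:pi}
Under \eqref{eq:key},
\[
\E_\bpi\Bigl[\sum_i\sigma_i\log W_i\Bigr]\;\ge\;
\max_{\brho\in\cI(G)}\sum_i\rho_i\log W_i\;-\;N\log\frac1\eps .
\]
In particular, for every chain of the form \eqref{eq:class} the loss is at
most $n2^n\log4$.
\end{lemma}

\begin{proof}
Let $h(\sig)=\pi_\sig/w(\sig)$, and list the states so that the values of
$h$ are $h_1\le\dots\le h_N$. For $1\le k<N$, let $A$ consist of the first
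$k$ states and $B$ of the others. Put
$C=\sum_{\sig\in A,\,\brho\in B}c(\sig,\brho)$. Then $C\ge1$, because
$\emptyset$ is on one side of the cut. In stationarity, a step from $B$ to
$A$ is as likely as a step from $A$ to $B$. By \eqref{eq:key} and the
symmetry of $c$, this gives
\begin{equation}\label{eq:cut}
\eps\,h_{k+1}\,C\;\le\;
\sum_{\sig\in A,\,\brho\in B}\pi_\brho P_{\brho\sig}
\;=\;\sum_{\sig\in A,\,\brho\in B}\pi_\sig P_{\sig\brho}
\;\le\;h_k\,C .
\end{equation}
Thus $h_{k+1}\le h_k/\eps$. Also $h_1\le1/w_*$, as one sees from a state of
weight $w_*$. Therefore
\[
\E_\bpi\Bigl[\frac1{w(\sig)}\Bigr]=\sum_{k=1}^Nh_k
\le\frac1{w_*}\sum_{k=1}^{N}\eps^{1-k}\le\frac{\eps^{-N}}{w_*},
\]
and Jensen's inequality gives
$\E_\bpi[\log w]\ge-\log\E_\bpi[1/w]\ge\log w_*-N\log(1/\eps)$.
\end{proof}

The proof also shows that $\bpi$ is close to product form. Indeed,
$1/\sum_\brho w(\brho)$ is a weighted average of the values of $h$, and so
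\[
\eps^{N-1}\le\frac{\pi_\sig}{w(\sig)/\sum_\brho w(\brho)}\le\eps^{1-N}
\qquad\text{for all }\sig\in\cI(G).
\]
In \cite{SS10} an estimate of this kind is obtained by building a second,
reversible chain and comparing the two through the Markov chain tree theorem
\cite{AT89}. The Gibbs variational principle then yields the lemma. The same
route is taken for a related chain in \cite{SST}. One could replace the tree
theorem by an entrywise perturbation theorem \cite{OC93}, but
\eqref{eq:cut} needs neither such a theorem nor the second chain. The
equality in \eqref{eq:cut} is the classical balance of flow across a cut
(cf.\ \cite[Chapter 1]{Kelly}). The closest precedent we know for combining
it with sorting is the work of Hendrickx and Tsitsiklis on cut-balanced
consensus, where the two flows across a sorted cut are bounded in the same
way \cite[proof of Lemma 2]{HT}.

We turn to the mixing rate. Let
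$\|\bv\|_{2,\bpi}^2=\sum_\sig\pi_\sig v_\sig^2$, and let
$P^*_{\sig\brho}=\pi_\brho P_{\brho\sig}/\pi_\sig$ be the adjoint of $P$ for
the associated inner product. As in \cite{SS10}, the quantity to bound is
\[
\|P^*\|=\sup\bigl\{\|P^*\bv\|_{2,\bpi}\;:\;
\E_\bpi[\bv]=0,\ \|\bv\|_{2,\bpi}=1\bigr\}.
\]

\begin{lemma}\label{lem:mix}
Under \eqref{eq:key}, $\|P^*\|\le1-\eps^2/(2w_*)$. In particular, for every
chain of the form \eqref{eq:class},
\[
\|P^*\|\;\le\;1-\frac1{2^{4n+1}W_{\max}^{n}}
\;\le\;1-\frac1{2^{4n(2^n+2)+2}W_{\max}^{4n}} .
\]
\end{lemma}

\begin{proof}
Both $P$ and $P^*$ preserve the space of mean-zero vectors. They are adjoint
on it, so they have the same norm there. Take $\bv$ with $\E_\bpi[\bv]=0$
and $\|\bv\|_{2,\bpi}=1$. Since $\bpi P=\bpi$,
\begin{align*}
1-\|P\bv\|_{2,\bpi}^2
&=\sum_\sig\pi_\sig\Bigl[\sum_\brho P_{\sig\brho}v_\brho^2
   -\Bigl(\sum_\brho P_{\sig\brho}v_\brho\Bigr)^2\Bigr]\\
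&=\sum_\sig\pi_\sig\sum_{\{\brho,\brho'\}}
   P_{\sig\brho}P_{\sig\brho'}(v_\brho-v_{\brho'})^2,
\end{align*}
where the last sum is over unordered pairs. Keep only the pair
$\{\sig,\emptyset\}$, which contributes $0$ if $\sig=\emptyset$. By
\eqref{eq:key}, $P_{\sig\sig}\ge\eps$ and $P_{\sig\emptyset}\ge\eps/w_*$.
Hence
\[
1-\|P\bv\|_{2,\bpi}^2
\ge\frac{\eps^2}{w_*}\sum_\sig\pi_\sig(v_\sig-v_\emptyset)^2
=\frac{\eps^2}{w_*}\bigl(1+v_\emptyset^2\bigr)\ge\frac{\eps^2}{w_*}.
\]
The claim follows from $\sqrt{1-x}\le1-x/2$.
\end{proof}

The rightmost bound in Lemma \ref{lem:mix} is the one stated in \cite{SS10}.
It is derived there from Cheeger's inequality for $PP^*$, a bound on the
smallest eigenvalue, and a lower bound on $\min_\sig\pi_\sig$ that again
comes from the tree theorem. The proof above needs no estimate on $\bpi$,
which is why the doubly exponential factor disappears. The variance identity
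is a standard tool for non-reversible chains, going back to Mihail
\cite{Mihail} and Fill \cite{Fill}. Exploiting a state that every state can
reach in one step is Doeblin's idea.

\subsection{Relation to the algorithm}\label{ssec:rel}

Condition on the past up to the opening of slot $\tau$, and write
$\sig=\sig(\tau-1)$ and $W_i=W_i(\tau)$. The neighbors of $\sig$ are silent.
So a node of $\sig$ that attempts always succeeds, and the success of a free
node depends only on the coins of the free nodes. The probability that
$\sig(\tau)=\brho$ is therefore
\[
P_{\sig\brho}=\prod_{i\in\sig\setminus\brho}\frac1{2W_i}\;
\prod_{i\in\sig\cap\brho}\Bigl(1-\frac1{2W_i}\Bigr)\;
r_\sig(\brho\setminus\sig),
\]
where $r_\sig(S)$ is the probability that the set of successful free nodes
is $S$. This vanishes unless $\sig\cup S\in\cI(G)$. If
$\sig\cup S\in\cI(G)$, it is at least $2^{-(n-|\sig|)}$, since it is enough
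that the nodes of $S$ attempt and the other free nodes do not. Consequently,
\begin{equation}\label{eq:alg}
2^{-n}\le P_{\sig\brho}\prod_{i\in\sig\setminus\brho}W_i\le1
\quad\text{if }\sig\cup\brho\in\cI(G),
\qquad P_{\sig\brho}=0\quad\text{otherwise.}
\end{equation}
This is \eqref{eq:key} with $\eps=2^{-n}$. Both lemmas thus apply to the
algorithm with frozen weights.

\subsection{Throughput optimality}\label{ssec:opt}

The method of \cite{RSS09,SS} shows that the law of $\sig(\tau)$ tracks a
moving stationary distribution. The cut argument offers a shorter way. It
used stationarity only to equate two flows, and along \emph{any} path the
numbers of crossings of a cut in the two directions differ by at most one.
So it applies directly to time averages. Working with time averages of the
fast component is familiar from stochastic averaging \cite{Kurtz}. The rest
of the proof is the max-weight drift argument \cite{TE}, with a discrete
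form of the Lyapunov function of \cite{RSS09,SS} and a state-dependent
horizon as in \cite{MT94}.

We assume that $f:\R_+\to\R_+$ is nondecreasing and unbounded, with
$f(0)=0$ and
\begin{equation}\label{eq:f}
\omega(t):=\sup_{x\ge0}\bigl(f(x+t)-f(x)\bigr)=o(\log t)
\qquad\text{as }t\to\infty .
\end{equation}
For concave $f$ we have $\omega=f$, and \eqref{eq:f} just says
$f(x)=o(\log x)$.

Condition \eqref{eq:f} is implied by the one in \cite{SS10}, which asks of a
strictly increasing, differentiable $f$ that
$e^{f(x)}f'(f^{-1}(\delta f(x)))\to0$ for every $\delta\in(0,1)$. To see
this, put $g=e^{f/\delta}$. The substitution $y=f^{-1}(\delta f(x))$ shows
that $g'(y)\to0$. Hence $g(x+t)\le g(x)+t+b$ for all $x,t\ge0$, with a
constant $b$ depending on $\delta$. As $g\ge1$, we get
$\omega(t)\le\delta\log(1+t+b)$, and $\delta$ is arbitrary.

\begin{theorem}\label{thm:opt}
In the model of Section \ref{sec:model}, let $f$ be nondecreasing and
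unbounded, with $f(0)=0$, and let it satisfy \eqref{eq:f}. Then the
algorithm of Section \ref{sec:algo} is throughput optimal on every graph
$G$, both with the weights \eqref{eq:global} and with the local weights
\eqref{eq:local}.
\end{theorem}

\begin{proof}
Let $\lamb\in(1-\eta)\Lamb$, and start from any state with $\bQ(0)=\bq$.
Define $w$, $w_*$ and $c$ from the fixed weights $e^{f(q_i)}$, and set
\[
M=\log w_*=\max_{\brho\in\cI(G)}\sum_i\rho_if(q_i)\ge\max_if(q_i),
\qquad T=\lceil w_*\rceil .
\]
Below, $o(M)$ refers to $M\to\infty$ with $G$ and $f$ fixed, and is uniform
in the initial state. By \eqref{eq:f}, $\omega(T)=o(M)$. A queue changes by
at most one per slot. So for $0\le\tau\le T$ and either choice of weights,
\begin{equation}\label{eq:slow}
|f(Q_i(\tau))-f(q_i)|\le\omega(T),\qquad
|\log W_i(\tau)-f(q_i)|\le\Delta,
\end{equation}
where $\Delta=\omega(T)+\sqrt{M+\omega(T)}=o(M)$.

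\smallskip\noindent\emph{The cut argument.} Define
\[
\mu_\sig=\frac1T\sum_{\tau=0}^{T-1}\Pr\bigl(\sig(\tau)=\sig\bigr),\qquad
F_{\sig\brho}=\frac1T\sum_{\tau=0}^{T-1}
\Pr\bigl(\sig(\tau)=\sig,\ \sig(\tau+1)=\brho\bigr),
\]
and let $h(\sig)=\mu_\sig/w(\sig)$ and $K=2^ne^{n\Delta}$. Conditioning on
the past and using \eqref{eq:alg} and \eqref{eq:slow}, we find
\[
K^{-1}h(\sig)\,c(\sig,\brho)\le F_{\sig\brho}\le K\,h(\sig)\,c(\sig,\brho).
\]
Sort the states by $h$, and define $A$, $B$ and $C\ge1$ as in the proof of
Lemma \ref{lem:pi}. Steps from $B$ to $A$ alternate with steps from $A$ to
$B$, so \eqref{eq:cut} becomes
\[
K^{-1}h_{k+1}\,C\le\sum_{\sig\in A,\,\brho\in B}F_{\brho\sig}
\le\sum_{\sig\in A,\,\brho\in B}F_{\sig\brho}+\frac1T
\le K\,h_k\,C+\frac1{w_*} .
\]
Thus $h_{k+1}\le K^2(h_k+1/w_*)$. Since $h_1\le1/w_*$, induction gives
$h_k\le(2K^2)^{k-1}/w_*$, whence $\E_\bmu[1/w]\le(2K^2)^N/w_*$. By Jensen's
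inequality,
\begin{equation}\label{eq:avg}
\frac1T\sum_{\tau=0}^{T-1}\E\Bigl[\sum_i\sigma_i(\tau)f(q_i)\Bigr]
=\E_\bmu[\log w]\ge M-N\log(2K^2)=M-o(M).
\end{equation}

\smallskip\noindent\emph{The drift.} Let
$L(\bq)=\sum_i\sum_{j=1}^{q_i}f(j)$. Because $f(0)=0$, we have
\[
f(Q_i(\tau))\bigl(Q_i(\tau+1)-Q_i(\tau)\bigr)
=f(Q_i(\tau))\bigl(a_i(\tau)-\sigma_i(\tau)\bigr)
\]
even when the queue is empty. Using this and then \eqref{eq:slow}, for
$0\le\tau<T$,
\begin{align*}
L(\bQ(\tau+1))-L(\bQ(\tau))
&\le\sum_if(Q_i(\tau))\bigl(a_i(\tau)-\sigma_i(\tau)\bigr)+n\,\omega(1)\\
&\le\sum_if(q_i)\bigl(a_i(\tau)-\sigma_i(\tau)\bigr)+2n\,\omega(T).
\end{align*}
Sum over $\tau$ and take expectations. From \eqref{eq:avg} and
$\sum_i\lambda_if(q_i)\le(1-\eta)M$, we obtain
\[
\E[L(\bQ(T))]-L(\bq)\le T\bigl(-\eta M+o(M)\bigr)\le-T
\]
once $M$ is large. As $f$ is unbounded, this covers all initial states
outside a finite set $D$.

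\smallskip\noindent\emph{Positive recurrence.} From a state outside $D$, run
the chain in consecutive blocks, each of the length $T$ given by its own
initial state, until a block ends in $D$. At the ends of blocks, $L$ plus
the elapsed time is a nonnegative supermartingale. So $D$ is reached in mean
time at most $L(\bq)$.

Every state leads to $(\bzero,\emptyset)$ in one or more steps. Indeed, all
$\lambda_i<1$, so with positive probability nothing arrives while the
schedule passes through $\emptyset$ and the singletons, empties the queues
in turn, and ends at $\emptyset$. As $D$ is finite, there are $m$ and
$\beta>0$ such that, from each state of $D$, the chain visits
$(\bzero,\emptyset)$ during the next $m$ steps with probability at least
$\beta$. A failed trial leaves the chain in one of finitely many states,
from which it is back in $D$ within bounded mean time. The mean number of
trials is at most $1/\beta$. Hence $(\bzero,\emptyset)$ is reached in finite
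mean time.
\end{proof}

For continuous-time CSMA, the possibility of dispensing with $Q_{\max}$ was
raised in \cite{RSS09} and supported by a heuristic fluid argument in
\cite{GBW}. Theorem \ref{thm:opt} concerns the slotted model only. In
slotted time, Shah, Shin and Tetali \cite{SST} already achieved throughput
optimality without message passing, by a different algorithm in which each
node learns the weights of its neighbors. The weights \eqref{eq:local}
involve no such learning.

\end{document}
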